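# Collaborative Fairness Auditing with Few Shared Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $m$ agents audit $m$ independent attributes with $R$ queries each, pooling all responses gives an average squared error of order $1/(mR)$. We determine how much of this sharing can be removed. Agents draw their queries independently, in one batch, and then share $b$ bits each. For $m\ge R$ and $b\ge C\log R$, we prove that the optimal error is of order
$$\frac1{mR}\left(1+\frac{\log R}{\log (b/\log R)}\right)^2 .$$
In particular, *(i)* $O(\log R)$ bits retain the benefit of collaboration up to a factor $\log^2R$, *(ii)* this factor is unavoidable, and a constant factor requires $R^{\Omega(1)}$ bits, and *(iii)* uniform and stratified sampling lose a factor of order at least $R/b$. The choice of queries therefore becomes decisive once sharing is limited.

## 1 Introduction

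A regulator who cannot inspect a decision-making model audits it through a limited number of queries. De Vos et al. [1] observed that audits of different protected attributes can reuse each other's queries. In their *a-posteriori* collaboration, $m$ agents each draw $R$ queries on their own and then pool all the results. With uniform sampling, this divides the average variance of the demographic parity (DP) estimates by $m$. They also find that stratified and Neyman sampling lose their advantage as $m$ grows, and they recommend uniform sampling.

This gain is obtained by sharing every response. A report with separate counts for each attribute would also work, but its length grows with $m$. Hence our question: *how little can the agents share while keeping the gain of collaboration?*

We answer it up to constant factors. The table gives the order of the optimal worst-case error, in units of $1/(mR)$, for large $R$ and $m\ge R$.

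| Bits per agent | Uniform sampling | Best a-posteriori protocol |
|---|---|---|
| $C\log R$ | $R/\log R$ | $\log^2R$ |
| $\log^2R$ | $R/\log^2R$ | $(\log R/\log\log R)^2$ |
| $R^\epsilon$, $0<\epsilon\le1$ | $R^{1-\epsilon}$ | $1/\epsilon^2$ |

**Contributions.**

1. We construct protocols that attain the right-hand column (Theorem 5.2). If agents also coordinate their queries, a single count per agent loses only a factor $O(\log^2R)$ (Theorem 5.1).
2. Our main result is a matching lower bound (Theorem 5.3). It allows each agent her own sampling method, any number of communication rounds, and any estimator.
3. We show that the a-posteriori uniform and stratified sampling of [1] need exponentially more bits to reach the accuracy of our logarithmic protocol (Theorem 5.4).

**Related Work.** Active auditing [2] reduces the number of queries made by one auditor. In the decentralized audits of Biswas et al. [3], participants exchange counts for one pair of groups, and the concern is robustness to dishonest participants. We know of no earlier trade-off between bits and accuracy for audits of many attributes.

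In distributed estimation, limiting each machine to $b$ bits multiplies the error for an $m$-dimensional Gaussian mean by about $m/b$ [4, 5]. There, the machines do not choose their samples. Choosing them removes this penalty in our problem, so the known lower bounds do not apply. We use the Fisher information method of Barnes, Han and Özgür [5] and the van Trees inequality [6]. The new step is to construct interactions between attributes that hide most of the signal from all agents at once.

Our protocols combine known tools. Signed mixtures of tilted distributions come from Bourgain and Milman's proof of Pisier's inequality, made explicit in [7]. Higher-order kernels play a similar role in derivative-free optimization [8]. We also use CountSketch [9] and the standard device of encoding differences from a preliminary estimate.

## 2 Background: Polynomial Extrapolation

Two classical facts describe how well the slope of a polynomial at zero can be recovered from its values.

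### 2.1 Recovering a Slope

Let $\alpha_j=(2j-1)\pi/(2d)$ for $1\le j\le 2d$. M. Riesz's formula [10] states that every trigonometric polynomial $F$ of degree at most $d$ satisfies
$$F'(0)=d\sum_{j=1}^{2d}(-1)^{j+1}q_jF(\alpha_j),\qquad q_j=\frac1{4d^2\sin^2(\alpha_j/2)},\qquad \sum_jq_j=1 .$$
Draw $j$ with probability $q_j$, and set $\rho=\frac12\sin\alpha_j$ and $\sigma=(-1)^{j+1}$. We call $(\rho,\sigma)$ a *signed tilt of order $d$*. Put $\nu_s=2d\,\mathbb E[\sigma\rho^s]$. The formula applied to $(\frac12\sin\alpha)^s$, together with $|\rho|\le\frac12$, gives
$$\nu_1=1,\qquad \nu_s=0\ \text{ for } s\le d,\ s\ne1,\qquad |\nu_s|\le 2d\,2^{-s}\ \text{ for all } s. \tag{1}$$

### 2.2 Hiding a Slope

For odd $d=2J+1$, define the polynomial $\psi(\omega)=\sum_{j=0}^J\psi_j\omega^j$ by
$$\psi(\sin^2\alpha)=\frac{\sin d\alpha}{d\sin\alpha}=\frac1d\sum_{j=-J}^{J}\cos 2j\alpha .$$
For $\omega\in[0,1]$,
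$$\psi_0=1,\qquad \omega\,\psi(\omega)^2\le d^{-2},\qquad |\psi(\omega)-1|\le d^2\omega,\qquad \sum_j|\psi_j|\le3^d. \tag{2}$$
The third property follows from $1-\cos2j\alpha\le2j^2\sin^2\alpha$. For the last, $d\,t\,\psi(t^2)$ is the Chebyshev polynomial $T_d(t)$ up to sign, and $T_{d+1}=2tT_d-T_{d-1}$.

**Discussion.** By (1), cancelling all nonlinear terms up to degree $d$ costs a factor $O(d^2)$ in variance. By (2), terms of that degree can shrink a linear signal by a factor $d$. Our task is to find the degree that corresponds to $b$ bits.

## 3 Problem Statement: Auditing with a Bit Budget

**Population and Queries.** As in [1], the protected attributes $X_1,\dots,X_m$ are binary and independent. Their probabilities $p_i=\mathbb P(X_i=1)$ are known and lie in $[\tau,1-\tau]$ for a fixed $\tau>0$. The black box has an unknown acceptance rate $f(x)\in[0,1]$ on each stratum $x\in\{0,1\}^m$. We assume nothing else about $f$. A query names a stratum $x$ and submits a random member of it, so it returns an independent response $Y\sim\mathrm{Bernoulli}(f(x))$.

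**Fairness Metric.** The DP of attribute $i$ is
$$D_i=\mathbb E[f(X)\mid X_i=1]-\mathbb E[f(X)\mid X_i=0].$$

**Definition 3.1.** An *a-posteriori protocol with $b$ bits* has three phases.

1. The $m$ agents hold independent random seeds. Each computes a list of $R$ queries from her own seed, by any rule, and privately receives the responses.
2. The agents write bits on a public blackboard. Each bit is a function of the writer's responses, the earlier bits, and all seeds. The earlier bits and the seeds determine who writes next and when the phase ends. For every $f$, the expected total number of bits is at most $mb$.
3. The auditor computes $\hat D$ from the blackboard and the seeds.

The seeds are public and free, since they can be fixed before the audit and carry no information about $f$. The agents may agree on their rules in advance. If the seeds may also be dependent, we call the protocol *a-priori*.

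**Objective of an Auditor.** The error of a protocol is
$$\mathrm{Err}=\sup_f\ \frac1m\sum_{i=1}^m\mathbb E(\hat D_i-D_i)^2 .$$
For unbiased estimators, this is the worst case of the average DP variance used in [1].

**Notation.** We assume $R\ge3$ and write
$$\ell=\ln R,\qquad \beta=b/\ell,\qquad \lambda=1+\ell/\ln\beta .$$
The letters $c,C$ denote positive absolute constants, and $c_\tau$ denotes a positive constant depending only on $\tau$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

## 4 Multi-Agent Collaboration through Probes

### 4.1 Sampling Strategy

An agent who can report only a few numbers should make all her queries informative about those numbers. She therefore moves whole blocks of attributes together.

**Definition 4.1.** A *probe* with $k$ blocks, order $d=2r$ and $R'$ queries first draws independent uniform blocks $\pi(i)\in\{1,\dots,k\}$ and signs $z_i\in\{\pm1\}$, for $i\le m$. Independently for each query $t$, it draws a signed tilt $(\rho_t,\sigma_t)$ of order $d$ and a uniform $\varepsilon_t\in\{\pm1\}^k$. It then queries a stratum whose coordinates are independent with
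$$\mathbb P(x_i=1)=p_i+\tau\rho_tz_i\varepsilon_{t,\pi(i)} .$$
Its *report* is
$$u=\frac{2d}{R'}\sum_{t=1}^{R'}\sigma_t(2Y_t-1)\,\varepsilon_t\in\mathbb R^k .$$

For $k=1$, the report is determined by one count, the number of positive terms in the sum.

### 4.2 From Probes to Estimation Errors

Put $\theta=2\tau D$. Let $A$ be the $k\times m$ matrix with $A_{\pi(i),i}=z_i$ and zeros elsewhere.

**Lemma 4.2.** *We have $|\theta|\le1$. The error $w=u-A\theta$ satisfies $\mathbb E[A^\top w]=0$. Every coordinate of $w$ and of $A^\top w$ has second moment at most*
$$4d^2\left(\frac1{R'}+\min\left\{\frac1{16},\frac rk\right\}^r\right).$$

**Proof.** For $v\in[-1,1]^m$, let $g(v)$ be the mean of $2Y-1$ when the attributes are independent with probabilities $p_i+\tau v_i$. This function is multilinear, say $g(v)=\sum_S\hat g(S)v^S$ with $v^S=\prod_{j\in S}v_j$. It is bounded by $1$, so Parseval's identity gives $\sum_S\hat g(S)^2\le1$. Differentiating at zero gives $\hat g(\{i\})=\theta_i$. Thus $|\theta|\le1$.

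Given $(\pi,z)$, each coordinate of $u$ has variance at most $4d^2/R'$. By (1),
$$\mathbb E[w_l\mid\pi,z]=\sum_{|S|>d}\hat g(S)\,\nu_{|S|}\,z^S\,\chi_l(S),\qquad \chi_l(S)=\mathbb E_\varepsilon\Big[\varepsilon_l\prod_{j\in S}\varepsilon_{\pi(j)}\Big]\in\{0,1\}.$$
We have $(A^\top w)_i=z_iw_{\pi(i)}$, and the monomials $z^S$ are orthonormal. Hence $\mathbb E[A^\top w]=0$. Also, the mean square of the displayed sum over $z$ is at most
$$4d^2\,16^{-r}\sum_{|S|>d}\hat g(S)^2\chi_l(S).$$

Let $\bar\varepsilon=\frac1k\sum_l\varepsilon_l$. Averaging over $\pi$ gives
$$\mathbb E\chi_l(S)=\mathbb E\bar\varepsilon^{\,|S|+1},\qquad \mathbb E\chi_{\pi(i)}(S)=\mathbb E\bar\varepsilon^{\,|S\triangle\{i\}|}.$$
Both exponents are at least $2r$, and $|\bar\varepsilon|\le1$. Both expectations are therefore at most $\mathbb E\bar\varepsilon^{\,2r}$. This is at most $1$, and also at most $(2r-1)!!/k^r\le(r/k)^r$. ∎

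### 4.3 From Bits to Information

For lower bounds, identify a stratum $x$ with the nonzero vector $y=(x-p)/\sqrt m$. Write $\mathbb E_y$ for the population average. Then $|y|\le1$ and $\mathbb E_y[yy^\top]\succeq\frac{\tau}{2m}I$.

Take a map $\Psi$ from strata to the unit ball of $\mathbb R^N$. It defines the random black box
$$f(y)=\Phi(\langle\Gamma,\Psi(y)\rangle),\qquad\Gamma\sim\mathcal N(0,I_N), \tag{3}$$
where $\Phi$ is the standard normal distribution function. Put
$$\gamma(y)=\sqrt{\frac{2}{\pi(1+|\Psi(y)|^2)}}\in[1/2,1].$$

**Lemma 4.3.** *Fix the seeds, and let $L$ be the expected number of bits under (3). There are $R\times R$ matrices $0\preceq K_a\preceq I$, one for each agent $a$, with $\sum_a\operatorname{tr}K_a\le2L$ and the following property. For any $V\in\mathbb R^{m\times N}$, put $h=V\Psi$, and let the rows of $H_a$ be the values of $h$ at the queries of agent $a$. Then*
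$$\mathbb E|\hat D-D|^2\cdot\Big(\|V\|_F^2+\sum_a\operatorname{tr}(H_a^\top K_aH_a)\Big)\ \ge\ m\,\big(\mathbb E_y[\gamma(y)\langle h(y),y\rangle]\big)^2. \tag{4}$$

Appendix A gives the proof, which follows [5, 6].

For example, take $\Psi(y)=y$ and $V=I$. The bracket is then at most $m+mR$, and the right-hand side is at least $m\tau^2/16$. So every a-posteriori or a-priori protocol, with any number of bits, has
$$\mathrm{Err}\ge\frac{\tau^2}{16\,m(R+1)}. \tag{5}$$
The worst-case accuracy of full pooling can thus be improved by at most a constant factor.

## 5 The Dynamics of Sharing

### 5.1 When Few Bits Are Sufficient

**Theorem 5.1. With coordinated queries, one count per agent nearly matches full pooling.** *If $m$ is a power of two, there is an a-priori protocol in which each agent sends one integer in $\{0,\dots,R\}$ and*
$$\mathrm{Err}\le\frac{8\lceil\log_{16}R\rceil^2}{\tau^2\,mR}.$$

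**Proof.** Multiply the columns of an $m\times m$ Hadamard matrix by independent uniform signs, and call the result $Z$. Each row is a uniform sign vector. Agent $a$ uses row $a$ as the signs of a probe with $k=1$, $R'=R$ and $r=\lceil\log_{16}R\rceil$.

The vector of reports is $Z\theta+w$, and Lemma 4.2 gives $\mathbb E|w|^2\le32r^2m/R$. Put $\hat\theta=Z^\top(Z\theta+w)/m$ and $\hat D=\hat\theta/(2\tau)$. Since $Z/\sqrt m$ is orthogonal, $|\hat\theta-\theta|^2=|w|^2/m$. ∎

The next protocol needs no coordination and makes use of additional bits.

**Theorem 5.2. Independent agents lose at most a factor of order $\lambda^2$.** *There is an absolute constant $C_0\ge e$ with the following property. If $b\ge C_0\ln R$ and $m\ge\min\{R,b^{11}\}$, some a-posteriori protocol with $b$ bits, two rounds of messages and an unbiased estimator has*
$$\mathrm{Err}\le\frac{C\lambda^2}{\tau^2\,mR}.$$

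**Proof.** Each agent runs three independent probes, each with $R'=\lfloor R/3\rfloor\ge R/5$ queries, before any message is sent.

*First round.* Two of the probes have $k=1$ and $r=\lceil\log_{16}R\rceil$. The agent publishes both counts, using at most $5\ell$ bits. Together the reports equal $Z\theta+w$, where $Z$ is a $2m\times m$ matrix of independent signs and $\mathbb E|w|^2\le Cm\ell^2/R$.

Let $\theta^0$ be a least squares solution constrained to the unit ball, and put $\delta=\theta-\theta^0$. Projection onto a convex set is a contraction, so $|Z\delta|\le|w|$. The smallest singular value of $Z$ is at least $c\sqrt m$, except with probability $2e^{-cm}$ [11, Theorem 1.1]. Since $|\delta|\le2$ and $m\ge\min\{R,\ell^{11}\}$,
$$\mathbb E|\delta|^2\le C\ell^2/R+8e^{-cm}\le C\ell^2/R .$$

*Parameters of the third probe.* Take $k=\lfloor c_1b\rfloor$ and $r=\lceil2\ell/\ln\beta\rceil$, where the absolute constant $c_1\in(0,1)$ is fixed below. Then $r\le\min\{2\lambda,3\ell\}$. With $C_0=(6/c_1)^2$, we have
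$$k\ge c_1\beta\ell/2\ge r\sqrt\beta,\qquad\text{so}\qquad (r/k)^r\le\beta^{-r/2}\le1/R .$$
Put $\Delta=\lambda/\sqrt R$. The bound in Lemma 4.2 is then at most $C\Delta^2$. Moreover, $\ell^2\le\lambda^2\ln^2\beta\le3\lambda^2\sqrt\beta\le3\lambda^2k$, which gives
$$\mathbb E|\delta|^2\le Ck\Delta^2. \tag{6}$$

*Second round.* For her third probe, agent $a$ computes $u_a-A_a\theta^0=A_a\delta+w_a$. She rounds each coordinate at random, without bias, to an adjacent multiple of $\Delta$. This gives $\Delta Q_a$ with $Q_a\in\mathbb Z^k$, and she publishes $Q_a$ in signed unary notation.

The third probes are independent of $\delta$, and $\mathbb E[A_a^\top A_a]=I$. By (6) and Lemma 4.2, $\mathbb E|Q_a|^2\le Ck$. An integer $q$ costs at most $|q|+2\le q^2+2$ bits. The expected message length is therefore at most $C_1k$, where $C_1\ge1$ does not depend on $c_1$. Taking $c_1=1/(2C_1)$ keeps each round within $b/2$ bits per agent.

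*Estimation.* The auditor outputs $\hat D=\hat\theta/(2\tau)$, where
$$\hat\theta=\theta^0+\frac1m\sum_a\Delta A_a^\top Q_a .$$
Given the first round, the terms $\Delta A_a^\top Q_a$ are independent with mean $\delta$. Hence $\hat\theta$ is unbiased. Each term differs from $\delta$ by the sum of $(A_a^\top A_a-I)\delta$, $A_a^\top w_a$ and a rounding error. Per coordinate, these have second moments at most $|\delta|^2/k$, $C\Delta^2$ and $\Delta^2$.

Averaging over the agents divides the variance by $m$, and there are $m$ coordinates. Using (6) again,
$$\mathbb E|\hat\theta-\theta|^2\le C\left(\mathbb E|\delta|^2/k+\Delta^2\right)\le C\lambda^2/R.\qquad∎$$

**Conclusions.** The first round alone uses two counts per agent and is within $O(\log^2R)$ of full pooling. More bits allow more blocks, which weakens the effect of interactions and lets the agents use tilts of lower order.

### 5.2 When Few Bits Are Insufficient

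**Theorem 5.3. No a-posteriori protocol avoids the factor $\lambda^2$.** *If $b\ge e\ln R$ and $m\ge\min\{R,b^{11}\}$, every a-posteriori protocol with $b$ bits has*
$$\mathrm{Err}\ge\frac{c_\tau\lambda^2}{mR}.$$

We start from the direction $h(y)=y$ that gave (5), and add one polynomial *mask* per agent. Her mask weakens the signal in the directions where her queries concentrate. Her remaining information is too spread out to fit in $b$ bits. We must then show that the masks do not help the other agents, and that they keep $\|V\|_F$ small.

**Proof.** If $\lambda$ is below a suitable constant depending on $\tau$, the claim follows from (5). Otherwise, put $k=\lceil b\rceil$. Appendix B.1 provides an odd integer $d=2J+1\ge c_\tau\lambda$ such that
$$\big(50(1+k/d)\big)^d\le\sqrt R,\qquad k^2d^6\le\sqrt R,\qquad k^3d^8\le\frac{\tau^2m}{12288}. \tag{7}$$
Set $n=kd^2\le m$ and
$$\mathcal W=\{W\in\mathbb R^{m\times m}:0\preceq W\preceq I,\ \operatorname{tr}W\le k\}.$$
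We use Ky Fan's principle, in any dimension: for $B\succeq0$, the maximum of $\operatorname{tr}(WB)$ under these constraints is the sum of the $k$ largest eigenvalues of $B$.

*Step 1: one mask per agent.* Let $y_1,\dots,y_R$ be the queries of agent $a$. Let $\Pi_a$ project onto the span of the top $n$ eigenvectors of $\sum_ty_ty_t^\top$. The remaining eigenvalues are at most $R/n$.

Choose $W_a\in\mathcal W$ to maximize $\sum_t\ln(y_t^\top Wy_t)$, and put $\omega_a(y)=y^\top W_ay\in[0,1]$. The maximum is attained and finite, because $\mathcal W$ is compact and contains $(k/m)I$. As for log-optimal portfolios [12], differentiating toward any $W\in\mathcal W$ gives
$$\sum_t\frac{y_t^\top Wy_t}{\omega_a(y_t)}\le R. \tag{8}$$
Define the mask
$$M_a(y)=\big(\psi(\omega_a(y))-1\big)\,\Pi_ay .$$
It depends only on the list of agent $a$. By (2), $|M_a(y)|\le d^2\omega_a(y)$.

*Step 2: the black box.* The coordinates of $\sqrt m\,y$ are independent, centered and bounded by $1$. Expanding the square shows that, for every $W\in\mathcal W$,
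$$\mathbb E_y(y^\top Wy)^2\le\frac{(\operatorname{tr}W)^2+2\operatorname{tr}W^2}{m^2}\le\frac{3k^2}{m^2}. \tag{9}$$
Let $\mathcal G$ be the set of strata $y$ for which
$$\sum_a\mathbb E_{\rm seeds}\,\omega_a(y)^2\le\frac{48k^2}{\tau m}.$$
By (9) and Markov's inequality, the complement of $\mathcal G$ has population mass at most $\tau/16$. We use the black box (3) with
$$\Psi(y)=\mathbf 1_{\mathcal G}(y)\,\Big(2^{-(j+1)/2}\,y^{\otimes(2j+1)}\Big)_{j=0}^{J}.$$
Its distribution depends on the protocol but not on the realized seeds. Hence $\mathbb EL\le mb$, and the average error under this distribution is at most $\mathrm{Err}$.

*Step 3: combining the masks.* The matrix $\sum_a\Pi_a$ has trace $mn$. Let $U$ project onto the span of its eigenvectors with eigenvalue at most $4n$. Then $U$ has rank at least $3m/4$.

The block matrix $[U\Pi_1\ \cdots\ U\Pi_m]$ has squared operator norm $\|U(\sum_a\Pi_a)U\|\le4n$. So, for all vectors $v_1,\dots,v_m$,
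$$\Big|U\sum_a\Pi_av_a\Big|^2\le4n\sum_a|v_a|^2. \tag{10}$$
In particular, for every set $\mathcal I$ of agents,
$$\Big|U\sum_{a\in\mathcal I}M_a(y)\Big|^2\le4nd^4\sum_{a\in\mathcal I}\omega_a(y)^2. \tag{11}$$
We apply Lemma 4.3 to
$$h(y)=\mathbf 1_{\mathcal G}(y)\,U\Big(y+\sum_aM_a(y)\Big).$$
Appendix B.2 writes $h=V\Psi$ and proves the first inequality below. The second follows from (7).
$$\|V\|_F^2\le2m+4mn^2\big(50(1+k/d)\big)^d\le\frac{6mR}{d^2}. \tag{12}$$

*Step 4: the masks barely affect the DP.* We have $\mathbb E_y|Uy|^2\ge3\tau/8$. For every value of the seeds, (9), (11) and (7) give
$$\mathbb E_y[\gamma(y)\langle h(y),y\rangle]\ \ge\ \frac12\Big(\frac{3\tau}8-\frac\tau{16}\Big)-\sqrt{\frac{12k^3d^6}m}\ \ge\ \frac\tau8. \tag{13}$$

*Step 5: the masks hide the signal.* At a query $y$ of agent $a$, write
$$h(y)=\mathbf 1_{\mathcal G}(y)\,U\Big[(I-\Pi_a)y+\psi(\omega_a(y))\Pi_ay+\sum_{a'\ne a}M_{a'}(y)\Big].$$
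This splits $H_a$ into $F_1+F_2+F_3$, and $\operatorname{tr}(H_a^\top K_aH_a)\le3\sum_j\operatorname{tr}(F_j^\top K_aF_j)$.

For the first part, $\|F_1\|^2\le R/n$ by the choice of $\Pi_a$. Thus
$$\operatorname{tr}(F_1^\top K_aF_1)\le\frac R{d^2}\cdot\frac{\operatorname{tr}K_a}k .$$

For the second part, (2) and (8) give $\sum_t\psi(\omega_a(y_t))^2\,y_t^\top Wy_t\le R/d^2$ for all $W\in\mathcal W$. So the $k$ largest squared singular values of the matrix with rows $\psi(\omega_a(y_t))y_t^\top$ sum to at most $R/d^2$. The same holds for $F_2$, which is obtained from that matrix by multiplying on both sides by contractions. Ky Fan's principle, applied to $K_a/(1+\operatorname{tr}K_a/k)$, gives
$$\operatorname{tr}(F_2^\top K_aF_2)\le\frac R{d^2}\Big(1+\frac{\operatorname{tr}K_a}k\Big).$$

For the third part, each $W_{a'}$ with $a'\neq a$ is independent of the list of agent $a$. This is our only use of the independence of the seeds. By $K_a\preceq I$, (11), the definition of $\mathcal G$ and (7),
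$$\mathbb E\operatorname{tr}(F_3^\top K_aF_3)\le\mathbb E\|F_3\|_F^2\le R\cdot4nd^4\cdot\frac{48k^2}{\tau m}\le\frac R{d^2}.$$

Since $\mathbb E\sum_a\operatorname{tr}K_a\le2mb\le2mk$, summing over the agents yields
$$\mathbb E\sum_a\operatorname{tr}(H_a^\top K_aH_a)\le\frac{18mR}{d^2}. \tag{14}$$

*Step 6: averaging over the seeds.* By (13), the right-hand side of (4) is always at least $m\tau^2/64$. By (12) and (14), the bracket in (4) has mean at most $24mR/d^2$. Jensen's inequality for $t\mapsto1/t$ gives
$$\mathrm{Err}\ge\frac{\tau^2d^2}{1536\,mR}.$$
Since $d\ge c_\tau\lambda$, the theorem follows. ∎

**Conclusions.** Under the hypotheses of Theorem 5.2, the optimal a-posteriori error has order $\lambda^2/(mR)$ for every admissible $p$, with constants depending only on $\tau$. It is within a constant of full pooling exactly when $b=R^{\Omega(1)}$.

Our last result shows that both the change of sampling method and the logarithmic budget are needed.

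**Theorem 5.4. Classical sampling compresses poorly, and a logarithmic number of bits is necessary.**

*(a) Suppose that in each query of agent $a$, the attributes other than $X_a$ are drawn afresh from the population, as in a-posteriori uniform and stratified sampling. Then every protocol with $b\ge1$ bits has*
$$\mathrm{Err}\ge \frac{c_\tau}{b(m+R)}.$$

*(b) Every a-posteriori or a-priori protocol with $b$ bits has $\mathrm{Err}\ge4^{-b}/(70m)$.*

The proof uses standard arguments and is given in Appendix C.

**Conclusions.** For $1\le b\le R\le m$, uniform sampling can do no better, up to constants, than sharing $\lfloor b\rfloor$ responses and discarding the rest. It needs $\Omega(R/\log^2R)$ bits to match what probes achieve with $O(\log R)$ bits. By (b), that accuracy requires $\Omega(\log R)$ bits under any sampling method.

## 6 Conclusions and Future Work

Full pooling already has the best possible order of error, but almost all of its communication can be removed. We determined the exact order of the accuracy lost when independent agents share $b$ bits. The constants are large, so these results describe audits with many attributes and queries. We claim no gain at the scale of the five-attribute experiments in [1].

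Two cases remain open. Theorem 5.3 does not cover agents whose query lists are randomized jointly, nor queries that depend on earlier responses. We do not know whether either resource can reduce the factor $\lambda^2$.

## Appendix A: Proof of Lemma 4.3

Let $\mu_a\in\mathbb R^R$ list the values $\langle\Gamma,\Psi(y)\rangle$ at the queries of agent $a$. Her responses can be generated as $\mathbf 1\{\mu_{a,t}+\xi_{a,t}>0\}$, with independent $\xi_a\sim\mathcal N(0,I_R)$.

For fixed seeds, the response patterns that produce a given transcript $\mathcal T$ form a product set over the agents. Hence
$$\mathbb P(\mathcal T\mid\mu)=\prod_aP_{a,\mathcal T}(\mu_a).$$
There are finitely many possible transcripts, and for each of them every factor is smooth and positive. Differentiating the Gaussian density gives
$$s_a:=\nabla\ln P_{a,\mathcal T}(\mu_a)=\mathbb E[\xi_a\mid\mathcal T,\mu].$$
The identity $\sum_{\mathcal T}\prod_aP_{a,\mathcal T}(\mu_a)=1$ holds for arbitrary vectors $\mu_1,\dots,\mu_m$. Differentiating it in one of them, and then in another, gives
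$$\mathbb E[s_a\mid\mu]=0,\qquad \mathbb E[s_as_{a'}^\top\mid\mu]=0\quad(a\ne a').$$

Put $K_a=\mathbb E[s_as_a^\top]$. Conditional Jensen gives $K_a\preceq I$. For fixed $\mathcal T$ and $\mu$, it also gives
$$e^{|s_a|^2}\le\mathbb E\big[e^{\langle s_a,\xi_a\rangle}\mid\mathcal T,\mu\big]\le\frac{e^{|s_a|^2/2}}{P_{a,\mathcal T}(\mu_a)} .$$
Thus $\sum_a|s_a|^2\le2\ln(1/\mathbb P(\mathcal T\mid\mu))$. Transcripts are prefix-free, so their entropy is at most their expected length. This proves $\sum_a\operatorname{tr}K_a\le2L$.

Now put
$$\vartheta(\Gamma)=\sqrt m\,\mathbb E_y[(2f(y)-1)y],$$
so that $\vartheta_i=2p_i(1-p_i)D_i$. Define $\hat\vartheta$ from $\hat D$ by the same scaling. Then $|\hat\vartheta-\vartheta|\le|\hat D-D|$.

Let $\partial_i$ denote differentiation in $\Gamma$ along row $i$ of $V$. Applied to the joint log-density of $(\Gamma,\mathcal T)$, these derivatives form the vector
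$$S=-V\Gamma+\sum_aH_a^\top s_a .$$
The orthogonality relations above give
$$\mathbb E|S|^2=\|V\|_F^2+\sum_a\operatorname{tr}(H_a^\top K_aH_a).$$
Both $\vartheta$ and $\mathbb P(\mathcal T\mid\Gamma)$ are bounded with bounded derivatives, and $\hat\vartheta$ depends only on $\mathcal T$. Integration by parts therefore yields
$$\mathbb E\langle\hat\vartheta-\vartheta,S\rangle=\mathbb E\sum_i\partial_i\vartheta_i=\sqrt m\,\mathbb E_y[\gamma(y)\langle h(y),y\rangle],$$
where we used $\mathbb E_\Gamma\,2\Phi'(\langle\Gamma,\Psi(y)\rangle)=\gamma(y)$. The Cauchy–Schwarz inequality gives (4). ∎

## Appendix B: Details for Theorem 5.3

### B.1 Choice of the Degree

Fix $\eta\in(0,1/8)$, depending only on $\tau$, such that
$$2\eta\big(2+\ln(250/\eta)\big)\le\tfrac12,\qquad 8(2\eta)^8\le\tau^2/12288 .$$
Fix $\lambda_0\ge\max\{33,4/\eta\}$ such that $\ln t\le t/32$ for all $t\ge\lambda_0-1$. Suppose that $\lambda\ge\lambda_0$, and let $d$ be the largest odd integer not exceeding $\eta\lambda$. Then $d\ge\eta\lambda/2$. Since $\ln\beta\ge1$,
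$$\frac{\eta\ell}{2\ln\beta}\le d\le\frac{2\eta\ell}{\ln\beta}\le2\eta b .$$
As $k\le2b$, we get $k/d\le4\beta^2/\eta$. Hence
$$d\ln\big(50(1+k/d)\big)\le\frac{2\eta\ell}{\ln\beta}\,\ln\frac{250\beta^2}\eta\le\frac\ell2 ,$$
which is the first condition in (7).

Next, $\ell\ge\lambda-1$, so
$$\ln b=\ln\ell+\frac{\ell}{\lambda-1}\le\frac{\ell}{16}.$$
Thus $R\ge b^{16}$, and the hypothesis on $m$ becomes $m\ge b^{11}$. The other two conditions follow from $k^2d^6\le b^8$ and $k^3d^8\le8(2\eta)^8b^{11}$.

### B.2 Proof of Equation (12)

Let $B_{a,j}$ be the symmetric tensor of order $2j$ satisfying $\langle B_{a,j},y^{\otimes2j}\rangle=\omega_a(y)^j$ for all $y\in\mathbb R^m$. Its Euclidean norm is invariant under orthogonal changes of basis. We may therefore take $W_a$ to be diagonal, with entries $w_l\in[0,1]$.

For a multi-index $\alpha$ with $\sum_l\alpha_l=j$, the coefficient of $y^{2\alpha}$ in $\omega_a(y)^j$ is $(j!/\alpha!)w^\alpha$. It is spread equally over $(2j)!/(2\alpha)!$ tensor entries. Using Vandermonde's identity for the last step,
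$$|B_{a,j}|^2=\sum_\alpha\frac{\prod_l\binom{2\alpha_l}{\alpha_l}}{\binom{2j}j}\,w^{2\alpha}\le\sum_\alpha w^{2\alpha}.$$
For $t\in(0,1)$, we have $1-tw_l^2\ge(1-t)^{w_l^2}$. Since $\sum_lw_l^2\le k$,
$$\sum_\alpha w^{2\alpha}\le t^{-j}\prod_l(1-tw_l^2)^{-1}\le t^{-j}(1-t)^{-k}.$$
Choosing $t=d/(k+d)$ gives $|B_{a,j}|^2\le\big(e(1+k/d)\big)^d$ for $j\le J$.

Viewing $B_{a,j}$ as a column vector, we have $h=V\Psi$ with blocks
$$V_0=\sqrt2\,U,\qquad V_j=2^{(j+1)/2}\,\psi_j\,U\sum_a\big(\Pi_a\otimes B_{a,j}^\top\big)\quad(1\le j\le J).$$
Each column of $\Pi_a\otimes B_{a,j}^\top$ lies in the range of $\Pi_a$, and $\|\Pi_a\|_F^2=n$. Applying (10) column by column gives
$$\|V_j\|_F^2\le2^{j+1}\psi_j^2\cdot4mn^2\big(e(1+k/d)\big)^d .$$
Finally, $\|V_0\|_F^2\le2m$, $2^{j+1}\le2^d$, $\sum_j\psi_j^2\le9^d$ and $18e<50$. Summing over the blocks proves the first inequality in (12). ∎

## Appendix C: Proof of Theorem 5.4

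**(a)** Apply Lemma 4.3 with $\Psi(y)=y$ and $V=I$. Outside column $a$, the entries of $\sqrt mH_a$ are independent, centered and bounded by $1$. Such a matrix has operator norm at most $C(\sqrt R+\sqrt m+t)$, except with probability $2e^{-t^2}$ [13, Theorem 4.4.5]. Column $a$ has norm at most $\sqrt R$.

Take $t=3\sqrt m$. With probability at least $3/4$ over the seeds, all agents then satisfy $\|H_a\|^2\le C(1+R/m)$. Also, $L\le2mb$ with probability at least $1/2$. With probability at least $1/4$, the bracket in (4) is therefore at most
$$m+2L\max_a\|H_a\|^2\le Cb(m+R).$$
The right-hand side of (4) is at least $m\tau^2/16$, which proves (a).

**(b)** Draw $t$ uniformly from $[-m^{-1/2},m^{-1/2}]^m$. Following Bourgain's example as presented in [7], set
$$f(x)=\frac12+\frac14\operatorname{Im}\prod_{j=1}^m\big(1+\mathrm i\,t_j(x_j-p_j)\big).$$
The product has modulus at most $\sqrt e<2$, so $f$ takes values in $[0,1]$. Independence of the attributes gives $D=t/4$. Thus $D$ is uniform on a cube of side $1/(2\sqrt m)$.

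Given the seeds, the transcript has entropy at most $mb$ bits on average. The mutual information between $D$ and $\hat D$ is therefore at most $mb$ bits. The Gaussian distribution maximizes differential entropy for a given second moment [12], so
$$\frac1m\mathbb E|\hat D-D|^2\ge\frac1{2\pi e}\cdot\frac1{4m}\cdot4^{-b}\ge\frac{4^{-b}}{70m}.\qquad∎$$
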